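# Independence from Comparisons: Near-Optimal Tolerant Testing with Pair-Conditional Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a distribution on $\Sigma^n$ has independent coordinates takes about $|\Sigma|^{n/2}$ samples. We study this problem in the pair-conditional model, where the tester may also request a Bradley–Terry comparison between any two outcomes. We show that $\tilde O(\sqrt n\log|\Sigma|/\varepsilon^2)$ queries distinguish distributions that are $\gamma\varepsilon$-close to a product from those that are $\varepsilon$-far in total variation, for an absolute constant $\gamma>0$. For two variables, this improves exponentially on the sampling bound. We prove a lower bound that matches up to powers of $\log(n\log|\Sigma|/\varepsilon)$. It holds for every alphabet when $n=2$, and for every $n$ when the alphabet is polynomially large. The tester recombines the coordinates of two samples and measures how much their joint law changes. Two results support it. First, four additional comparisons turn recombination into an exact Bradley–Terry model with few parameters. Second, the change caused by recombination equals the distance to independence up to a constant factor that depends on neither $n$ nor $\Sigma$. For testers with zero tolerance, our bounds leave a quadratic gap in $\sqrt n\log|\Sigma|$.

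## 1 Introduction

Uniformity, identity, equivalence and independence are basic questions in distribution testing. With samples alone, each costs a power of the domain size. Independence of two variables with $s$ values each requires $\Theta(s/\varepsilon^2)$ samples, and independence of $n$ such variables requires $\Omega(s^{n/2}/\varepsilon^2)$ [1, 2, 3].

Conditional sampling [4, 5] was introduced to avoid these costs. Its minimal version, PAIRCOND, supplements samples with comparisons between two chosen outcomes. The answers follow the Bradley–Terry model [6] that underlies preference learning, and such queries are also used to test samplers [7]. Canonne, Ron and Servedio [4] showed that uniformity, identity and equivalence all have at most polylogarithmic complexity in this model. They named independence as a further property to study under conditional sampling. We know of no earlier PAIRCOND tester for independence whose cost is subpolynomial in the alphabet size.

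The usual reductions do not apply. Comparing a distribution with the product of its marginals calls for comparisons under that product, which the oracle does not supply. Learning the marginals costs order $ns/\varepsilon^2$ samples. Checking the identity $p(a,b)p(a',b')=p(a,b')p(a',b)$ directly also fails, because comparisons reveal almost nothing about the size of a very large probability ratio. We therefore ask three questions:

- 1. Can a tester recover enough information about ratios that are too large to measure?
- 2. Does a four-point identity control the total variation distance to independence in every dimension?
- 3. How does the optimal cost depend on the dimension, the alphabet and the accuracy?

Section 3 answers the first question. Comparisons locate each outcome relative to a nearby *anchor*. The log-probabilities of the anchors are then fitted to the samples by a preference likelihood. Section 4 answers the second question with a total variation analogue of the Harrow–Montanaro product test [8]. Section 5 combines the two and proves the lower bound.

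Our contributions are the following.

- We give a tolerant independence tester with $\tilde O(\sqrt n\log s/\varepsilon^2)$ queries (Theorem 5.2).
- We prove that random recombination characterizes the distance to product distributions up to an absolute constant (Theorem 4.2).
- We prove that the tester is optimal up to logarithmic factors when $n=2$ or $s\ge(n/\varepsilon)^{C}$ (Theorem 5.3 and Corollary 5.4).

## 2 Preliminary

### 2.1 Problem Setup

Let $n\ge2$, let $\Sigma$ be an alphabet of size $s\ge2$, and let $p$ be an unknown distribution on $\Sigma^n$. Logarithms are natural and $\sigma(t)=1/(1+e^{-t})$. We call $h(x)=\log p(x)$ the *height* of $x$. There are two kinds of query.

- A *sample* returns an independent draw from $p$.
- A *comparison* of $x$ and $y$ declares $x$ the winner with probability $p(x)/(p(x)+p(y))=\sigma(h(x)-h(y))$.

A comparison of a point with itself is a fair coin. Every comparison made by our algorithm involves a sampled point, so the denominator is positive. The lower bounds hold whether a comparison of two null points fails or returns a fair coin.

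Write $d(p)=\min_q \mathrm{TV}(p,q)$, where $q$ ranges over product distributions on $\Sigma^n$.

**Definition 2.1.** An *$(\varepsilon_1,\varepsilon)$-tester* accepts with probability at least $2/3$ when $d(p)\le\varepsilon_1$, and rejects with probability at least $2/3$ when $d(p)\ge\varepsilon$. Its cost is its worst-case number of queries, which may be adaptive.

We put $\lambda=\log(n\log s/\varepsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\lambda$. The letters $c,C$ denote positive absolute constants.

**Definition 2.2 (Recombination distance).** Let $\mathcal S$ be a nonempty family of subsets of $[n]$. For a triple $u=(S,x^1,x^2)\in\mathcal S\times\Sigma^n\times\Sigma^n$, put
$$x^3=(x^1_S,x^2_{S^c}),\qquad x^4=(x^2_S,x^1_{S^c}),\qquad \bar u=(S,x^3,x^4).$$
The map $u\mapsto\bar u$ is an involution. Define
$$\mu(u)=\frac{p(x^1)p(x^2)}{|\mathcal S|},\qquad \nu(u)=\mu(\bar u),\qquad D_{\mathcal S}(p)=\mathrm{TV}(\mu,\nu).$$
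We write $D(p)$ when $\mathcal S$ contains all subsets of $[n]$.

The log-likelihood ratio of $\mu$ to $\nu$ is
$$\Lambda(u)=h(x^1)+h(x^2)-h(x^3)-h(x^4).$$

**Definition 2.3.** The distribution $p$ is *$(W,\beta)$-concentrated* if some closed interval $I$ of length $W$ satisfies $\Pr_{x\sim p}[h(x)\in I]\ge1-\beta$.

### 2.2 Related Works

**Pair-conditional testing.** On a domain of size $N$, Canonne, Ron and Servedio [4] test equivalence with $\log^6N/\varepsilon^{21}$ queries, up to lower-order factors. In the same sense, Narayanan [9] shows that identity testing costs $\sqrt{\log N}/\varepsilon^2$ and that estimating the distance to uniformity costs $1/\varepsilon^2$. Grouping outcomes by probability, and hiding information between widely separated groups, are techniques from these two papers.

**The product test.** Harrow and Montanaro [8] proved that exchanging subsystems between two copies of a pure quantum state tests whether it is a product state. We use the quantitative form of Soleimanifar and Wright [10], restricted to real vectors.

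**Fact 2.4.** Let $\psi\in\mathbb R^{\Sigma^n}$ be a unit vector. Let $\omega$ be the maximum of $|\langle\psi,\psi_1\otimes\cdots\otimes\psi_n\rangle|^2$ over complex unit vectors $\psi_i$. Then
$$2^{-n}\sum_{S\subseteq[n]}\sum_{x^1,x^2}\psi(x^1)\psi(x^2)\psi(x^3)\psi(x^4)\le\frac{2+\omega^2}{3}.$$

**Tolerant testing from samples.** Our lower bound reduces from uniformity testing. The first term below is due to Paninski [11], and the second to Canonne, Jain, Kamath and Li [12, Corollary 3.2].

**Fact 2.5.** Let $k\ge C$ and $0\le\delta_1<\delta_2\le c$, and let $U$ be uniform on $[k]$. Distinguishing $\mathrm{TV}(P,U)\le\delta_1$ from $\mathrm{TV}(P,U)\ge\delta_2$ with probability $4/5$ requires
$$\Omega\left(\frac{\sqrt k}{\delta_2^2}+\frac{k}{\log k}\cdot\frac{\delta_1^2}{\delta_2^4}\right)$$
samples from $P$.

Appendix A discusses further related work and the origins of our other tools.

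## 3 A Framework for Estimating the Recombination Distance

### 3.1 The Four Stages

The estimator receives $\mathcal S$, an integer $W\ge1$ and an accuracy $\xi\in(0,1/2]$. Put $\lambda_0=\log(Wn\log s/\xi)$. The proofs for this section are in Appendix B.

#### 3.1.1 Stage (1): Anchors and Labels

The procedure $\mathrm{Compare}(x,a)$ compares $x$ with $a$ a total of $\lceil C\lambda_0\rceil$ times. It answers *above* if the winning frequency of $x$ exceeds $\sigma(2)$, *below* if the frequency is less than $\sigma(-2)$, and *near* otherwise. These answers are *valid* if, respectively,
$$h(x)-h(a)\ge1,\qquad h(x)-h(a)\le-1,\qquad |h(x)-h(a)|\le3.$$
Lemmas 3.1–3.4 concern the idealized algorithm in which the law of each call is conditioned on validity. Theorem 3.5 accounts for the difference.

We keep a list of anchors, sorted by height, whose heights are at least $1$ apart. The procedure $\mathrm{Search}(x)$ runs binary search on this list using Compare. It returns an anchor as soon as it receives the answer *near*. Otherwise it *fails* and ends in a gap of the list, possibly at either end. In that case $x$ has been compared with the anchors bordering the gap, so inserting $x$ there preserves both order and separation.

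Let $M=\lceil800(W+1)/\xi\rceil$. Start the list with one sample $a^\circ$, and choose $t$ uniformly from $\{0,\dots,M-1\}$. Draw $t$ further samples one at a time, search for each, and insert it if the search fails. Then freeze the list.

An anchor is *active* if it lies within $W+3$ positions of $a^\circ$. Call the active anchors $a_1,\dots,a_k$, so that $k\le2W+7$. To *label* $x$, run a fresh $\mathrm{Search}(x)$ on the whole list. The label is $j$ if the search returns $a_j$, and $\bot$ otherwise. Let $K(j\mid x)$ be the law of the label, and put $\beta'=\mathbb E_{x\sim p}K(\bot\mid x)$.

**Lemma 3.1.** If $p$ is $(W,\beta)$-concentrated, then $\beta'\le\beta+\xi/8$ with probability at least $0.99-\beta$.

#### 3.1.2 Stage (2): Recombination as Preference Data

Fix the list, and let $g=(h(a_j))_{j\le k}$ be the unknown vector of anchor heights. A *trial* draws $u\sim\mu$ and labels $x^1,\dots,x^4$ independently. The trial is *complete* if none of the labels $j_1,\dots,j_4$ is $\bot$. For a complete trial, put
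$$o_i=h(x^i)-g_{j_i}\in[-3,3],\qquad \phi=\mathbf e_{j_1}+\mathbf e_{j_2}-\mathbf e_{j_3}-\mathbf e_{j_4}\in\mathbb Z^k,$$
where $\mathbf e_j$ is a standard basis vector. Then
$$\Lambda(u)=\phi\cdot g+o_1+o_2-o_3-o_4. \tag{1}$$

The offsets $o_i$ can be measured, but measuring them accurately in every trial would be too expensive. We remove them by a filter. In a complete trial, compare each $x^i$ once more with $a_{j_i}$. *Keep* the trial if $x^1,x^2$ lose and $x^3,x^4$ win. Record $\Phi=\phi$ for a kept trial, and $\Phi=0$ for every other trial.

**Lemma 3.2.** For every $v\in\mathbb Z^k$, we have $\Pr[\Phi=v]=e^{v\cdot g}\Pr[\Phi=-v]$.

Thus the sign of $\Phi$ follows an exact Bradley–Terry law with $k$ parameters, whatever the distribution $p$.

#### 3.1.3 Stage (3): Fitting the Anchor Heights

Let $R=\lceil\log(100Ms^n)\rceil$ and $m=\lceil CW\lambda_0/\xi^2\rceil$. Record $\Phi_1,\dots,\Phi_m$ from independent trials, and form
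$$\mathcal L(g')=\sum_{i=1}^m\log\sigma(\Phi_i\cdot g').$$
Let $\mathcal G$ be the grid of spacing $1/m$ in $[-R,0]^k$. Choose $\hat g\in\mathcal G$ whose value is within $5$ of the maximum of $\mathcal L$ over the box. The function $\mathcal L$ is concave and rounding to the grid costs at most $4$, so $\hat g$ can be found by convex optimization.

For a complete trial, let $\hat\Lambda$ be (1) with $\hat g$ in place of $g$, and define
$$Y^*=1-|2\sigma(\Lambda)-1|,\qquad Y=1-|2\sigma(\hat\Lambda)-1|.$$
For an incomplete trial, put $Y^*=Y=0$.

**Lemma 3.3.** With probability at least $0.98$ over the preceding stages, a fresh trial satisfies $\mathbb E|Y-Y^*|\le\xi/4$.

The lemma does not require $\hat g$ to be close to $g$. Only the predicted preference probabilities matter.

#### 3.1.4 Stage (4): Measuring the Offsets

It remains to estimate $\mathbb EY$. We use multilevel Monte Carlo [13], which measures many trials coarsely and a few trials accurately.

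**Lemma 3.4.** For any fixed list and $\hat g$, one can compute $\hat A$ such that $|\hat A-\mathbb EY|\le\xi/4$ with probability at least $0.99$. This takes $O(\xi^{-2}\log(1/\xi))$ trials and $O(\xi^{-2}\log^2(1/\xi))$ further comparisons.

### 3.2 Summary

The estimator outputs $\hat D=1-\hat A$.

**Theorem 3.5.** The estimator makes $O(W\lambda_0^3/\xi^2)$ queries.

1. For every $p$, we have $\hat D\ge D_{\mathcal S}(p)-\xi$ with probability at least $0.9$.
2. If $p$ is $(W,\beta)$-concentrated with $\beta\le0.01$, then $\hat D\le D_{\mathcal S}(p)+4\beta+\xi$ with probability at least $0.9$.

## 4 Recombination Distance Analysis

We now relate the estimated quantity to $d(p)$. The proofs are in Appendix C.

### 4.1 Two Variables

**Proposition 4.1.** For every $n$ and $\mathcal S$, we have $D_{\mathcal S}(p)\le4d(p)$. If $n=2$ and $\mathcal S=\{\{1\}\}$, and $p_1,p_2$ are the marginals of $p$, then
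$$d(p)\le\mathrm{TV}(p,p_1\otimes p_2)\le D_{\mathcal S}(p).$$

### 4.2 Any Number of Variables

**Theorem 4.2.** There is an absolute constant $c_0\in(0,1]$ such that, for every $n$, $\Sigma$ and $p$,
$$c_0\,d(p)\le D(p)\le4d(p).$$

Separating the coordinates one at a time would lose a factor of $n$. Fact 2.4 avoids that loss but gives only $D(p)\ge d(p)^2/3$. To obtain a linear bound, we linearize around a nearly closest product distribution. We show that if recombination barely changes the residual, then the residual is close to a sum of univariate functions. This sum can be absorbed into a substantially closer product, which is a contradiction. We have not optimized $c_0$, and the value given by the proof is very small.

## 5 Query Complexity of Independence Testing

The proofs for this section are in Appendix D.

### 5.1 Q1: How Many Queries Suffice?

The typical heights of a general distribution can spread over a range of order $n\log s$. Near a product distribution, they occupy a much shorter interval.

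**Lemma 5.1.** Let $\xi\in(0,1/2]$ and $W=\lceil\sqrt{2n\log(4/\xi)}\,\log(2ns/\xi)\rceil+2$. Every $p$ is $(W,4d(p)+\xi)$-concentrated.

**Theorem 5.2.** There is an absolute constant $\gamma_0>0$ such that, for all $n,s\ge2$ and $\varepsilon\in(0,1/2]$, there is a $(\gamma_0\varepsilon,\varepsilon)$-tester of cost
$$O\left(\frac{\sqrt n\log s}{\varepsilon^2}\,\lambda^5\right).$$
For $n=2$ and any $\varepsilon_1<\varepsilon/4$, there is an $(\varepsilon_1,\varepsilon)$-tester whose cost is the same bound evaluated at accuracy $\varepsilon-4\varepsilon_1$.

### 5.2 Q2: How Many Queries Are Necessary?

**Theorem 5.3.** Let $n\ge2$, $0\le\varepsilon_1<\varepsilon\le c$ and $s\ge(n/\varepsilon)^C$. Every $(\varepsilon_1,\varepsilon)$-tester has cost
$$\Omega\left(\frac1{\varepsilon^2}\left(\frac{\sqrt n\log s}{\lambda}\right)^{1/2}+\left(\frac{\varepsilon_1}{\varepsilon}\right)^2\frac{\sqrt n\log s}{\lambda^2\varepsilon^2}\right).$$

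The hard instances reweight about $\sqrt n\log s/\lambda$ widely separated probability levels of one product distribution. Comparisons reveal almost nothing about the new weights.

**Corollary 5.4.** Fix $\gamma\in(0,\gamma_0]$, and let $\varepsilon\le c$ and $s\ge(n/\varepsilon)^C$. The optimal cost of a $(\gamma\varepsilon,\varepsilon)$-tester is
$$\tilde\Theta\left(\frac{\sqrt n\log s}{\varepsilon^2}\right).$$
For $n=2$, this holds for every $s\ge2$ and every fixed $\gamma\in(0,1/4)$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Tolerant, $n=2$ | $\log s/\varepsilon^2$ | $\log s/\varepsilon^2$ |
| Tolerant, general $n$ | $\sqrt n\log s/\varepsilon^2$ | $\sqrt n\log s/\varepsilon^2$ |
| Zero tolerance | $\sqrt n\log s/\varepsilon^2$ | $n^{1/4}\sqrt{\log s}/\varepsilon^2$ |

*Table 1: Query bounds up to powers of $\lambda$. The last two lower bounds assume $s\ge(n/\varepsilon)^C$. With samples alone, every row costs $\Omega(s^{n/2}/\varepsilon^2)$.*

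## 6 Conclusion

Pairwise comparisons make independence testable at a cost that is logarithmic in the alphabet size and sublinear in the dimension. We determined the cost of tolerant testing, up to logarithmic factors, for two variables and for any number of variables over a polynomially large alphabet. We have not determined the optimal cost at zero tolerance, or for many variables over a small alphabet. Our upper bound applies in both cases, but we do not claim that it is optimal there.

## Appendix Contents

- Appendix A: Related work.
- Appendix B: Proofs for Section 3.
- Appendix C: Proofs for Section 4.
- Appendix D: Proofs for Section 5.

## A Related Work

**Other conditional oracles.** Product testing has been studied with subcube conditioning [14, 15]. Adar, Fischer and Levi [15] give a non-tolerant tester that uses about $n/\varepsilon^2$ queries. Their oracle can resample any set of coordinates while fixing the rest, which a pair query cannot do. Conversely, a pair query may compare two distant strings. Chierichetti et al. [16] use comparisons with cluster centers to learn a whole Bradley–Terry model, at a cost nearly linear in the domain size. Our anchors play a similar role to their centers.

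**Estimation by classification.** Conditioning on the unordered values of two observations, so that only their pairing remains random, gives the pairwise pseudolikelihood of Liang and Qin [17]. Geyer [18] estimates unknown normalizers by logistic regression. Conditional noise-contrastive estimation [19] and direct preference optimization [20] fit logistic losses to log-probability differences. The filter in Stage (2) rests on the detailed balance identity for Barker's rule [21], and Lemma 3.3 follows the standard Hellinger analysis of maximum likelihood [22]. Narayanan [9] earlier allocated comparisons across accuracy scales, as Stage (4) does.

**Testing additive structure.** The four-point test in Appendix C has been studied for $\mathbb F_2$-valued functions in Hamming distance [23, 24]. We need real-valued functions in $L^1$ of an arbitrary product measure. Lemma C.1 is a small-set statement in the spirit of the Friedgut–Kalai–Naor theorem [25], and we prove it directly.

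## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $I$ be the interval in Definition 2.3, and imagine running the insertion process for $M$ steps. Given the list after $t$ steps, let $b_t$ be the probability that a fresh sample has height in $I$ and its search fails.

Each such failure inserts an anchor with height in $I$, and at most $W+1$ such anchors can exist. Hence $\sum_{t<M}\mathbb Eb_t\le W+1$. For uniformly random $t$, this gives $\mathbb Eb_t\le\xi/800$. By Markov's inequality, $b_t\le\xi/8$ with probability at least $0.99$.

With probability at least $1-\beta$, we have $h(a^\circ)\in I$. Suppose so, and suppose that $h(x)\in I$ and $\mathrm{Search}(x)$ returns $a$. Then $|h(a)-h(a^\circ)|\le W+3$, so $a$ is active by separation. On the two events, $\beta'\le\beta+\xi/8$. ∎

### B.2 Proof of Lemma 3.2

For $i=1,2$, we have
$$p(x^i)\sigma(-o_i)=\frac{p(x^i)p(a_{j_i})}{p(x^i)+p(a_{j_i})}=e^{g_{j_i}}\sigma(o_i).$$
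So the probability that a trial draws $u$, receives labels $j_1,\dots,j_4\ne\bot$, and is kept equals
$$\frac{e^{g_{j_1}+g_{j_2}}}{|\mathcal S|}\prod_{i=1}^4K(j_i\mid x^i)\,\sigma\big(h(x^i)-g_{j_i}\big).$$
The involution $(u,j_1,j_2,j_3,j_4)\mapsto(\bar u,j_3,j_4,j_1,j_2)$ preserves the product over $i$ and negates $\phi$. It therefore multiplies this probability by $e^{-\phi\cdot g}$. Summing over outcomes with $\phi=v$ proves the claim for $v\ne0$. The case $v=0$ is trivial. ∎

### B.3 Proof of Lemma 3.3

A sample has height below $-R$ with probability at most $s^ne^{-R}\le1/(100M)$. Thus $g\in[-R,0]^k$ with probability at least $0.99$. Fix a list for which this holds.

By Lemma 3.2, every function $f$ satisfies
$$\mathbb Ef(\Phi)=\mathbb E\big[\sigma(\Phi\cdot g)f(\Phi)+\sigma(-\Phi\cdot g)f(-\Phi)\big].$$
Put $\mathrm{err}(g')=\mathbb E(\sigma(\Phi\cdot g')-\sigma(\Phi\cdot g))^2$. For $a,b\in[0,1]$, we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-(a-b)^2/2$. It follows that
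$$\mathbb E\sqrt{\frac{\sigma(\Phi\cdot g')}{\sigma(\Phi\cdot g)}}\le1-\frac{\mathrm{err}(g')}2.$$
By independence, $\mathbb E\,e^{(\mathcal L(g')-\mathcal L(g))/2}\le e^{-m\,\mathrm{err}(g')/2}$. Markov's inequality and a union bound show that, with probability at least $0.99$,
$$m\,\mathrm{err}(g')\le\mathcal L(g)-\mathcal L(g')+2\log(100|\mathcal G|)\qquad\text{for all }g'\in\mathcal G.$$
Since $|\mathcal G|=(Rm+1)^k$, we obtain
$$\mathrm{err}(\hat g)\le\frac{5+2\log100+2k\log(Rm+1)}{m}. \tag{2}$$

Given any complete trial, the filter keeps it with probability at least $\sigma(-3)^4$. Hence
$$\mathbb E\big[\mathbf 1_{\rm complete}\,|\sigma(\phi\cdot\hat g)-\sigma(\phi\cdot g)|\big]\le\sigma(-3)^{-2}\sqrt{\mathrm{err}(\hat g)}.$$
Integrating $\sigma'(t+o)\le e^{|o|}\sigma'(t)$ gives
$$|\sigma(t+o)-\sigma(t'+o)|\le e^{|o|}|\sigma(t)-\sigma(t')|.$$
The total offset in (1) is at most $12$ in absolute value. Therefore $\mathbb E|Y-Y^*|\le2e^{12}\sigma(-3)^{-2}\sqrt{\mathrm{err}(\hat g)}$. Since $k=O(W)$ and $\log R=O(\lambda_0)$, (2) makes this at most $\xi/4$ when the constant in $m$ is large enough. ∎

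### B.4 Proof of Lemma 3.4

Given the labels of a complete trial, $Y$ is a known function of the four winning probabilities $\sigma(o_i)\in[\sigma(-3),\sigma(3)]$. Extend this function to $[0,1]^4$ by clipping each argument to that interval. The extension takes values in $[0,1]$ and is Lipschitz with an absolute constant, uniformly in $\phi\cdot\hat g$.

Let $Y_r$ be its value at the winning frequencies in the first $2^r$ fresh comparisons of each $x^i$ with $a_{j_i}$. Put $Y_r=0$ for an incomplete trial, and $Y_{-1}=0$. For an absolute constant $C'$ and all $r\ge0$,
$$\mathbb E(Y_r-Y)^2\le C'2^{-r},\qquad \mathrm{Var}(Y_r-Y_{r-1})\le C'2^{-r}.$$

Let $r^*$ be the least nonnegative integer with $C'2^{-r^*}\le(\xi/8)^2$. For each $0\le r\le r^*$, average $Y_r-Y_{r-1}$ over
$$m_r=\lceil C''(r^*+1)2^{-r}/\xi^2\rceil$$
independent trials. Let $\hat A$ be the sum of these averages.

The mean of $\hat A$ is $\mathbb EY_{r^*}$, which is within $\xi/8$ of $\mathbb EY$. Its variance is at most $C'\xi^2/C''$. For large $C''$, Chebyshev's inequality gives the stated accuracy. The procedure uses $\sum_rm_r$ trials and at most $4\sum_r2^rm_r$ further comparisons, which gives the stated costs. ∎

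### B.5 Proof of Theorem 3.5

Consider the idealized algorithm and fix its list. Let $\chi(u)=\prod_{i=1}^4(1-K(\bot\mid x^i))$. We have $1-|2\sigma(\Lambda)-1|=2\min(\mu,\nu)/(\mu+\nu)$. Both this function and $\chi$ are invariant under $u\mapsto\bar u$, so we may average their product under $(\mu+\nu)/2$ in place of $\mu$. This yields
$$\mathbb EY^*=\sum_u\min(\mu(u),\nu(u))\,\chi(u).$$
Also, $\sum_u\min(\mu,\nu)=1-D_{\mathcal S}(p)$ and $1-\chi(u)\le\sum_iK(\bot\mid x^i)$. Bound the minimum by $\mu$ in the terms $i=1,2$, and by $\nu$ in the terms $i=3,4$. In each case $x^i$ has law $p$, so
$$D_{\mathcal S}(p)\le1-\mathbb EY^*\le D_{\mathcal S}(p)+4\beta'.$$

By Lemmas 3.3 and 3.4, $\hat D$ is within $\xi/2$ of $1-\mathbb EY^*$ with probability at least $0.97$. Together with Lemma 3.1, this proves both claims for the idealized algorithm, with probability at least $0.95$.

There are $O(W\lambda_0/\xi^2)$ searches, and each calls Compare $O(\log M)=O(\lambda_0)$ times. An answer is valid whenever its winning frequency is within $\sigma(3)-\sigma(2)$ of the mean. By Hoeffding's inequality, $O(\lambda_0)$ comparisons per call let us couple the actual and idealized algorithms so that they agree with probability at least $0.99$. The total cost is $O(W\lambda_0^3/\xi^2)$. ∎

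## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Let $q$ be a closest product distribution, and define $\mu_q,\nu_q$ from $q$ as in Definition 2.2. Then $\mu_q=\nu_q$, and
$$\mathrm{TV}(\mu,\mu_q)=\mathrm{TV}(\nu,\nu_q)=\mathrm{TV}(p\otimes p,q\otimes q)\le2d(p).$$
The triangle inequality proves the first claim. For the second, $x^1$ has law $p$ under $\mu$ and law $p_1\otimes p_2$ under $\nu$. ∎

### C.2 Lemmas for Theorem 4.2

Fix a product distribution $q=q_1\otimes\cdots\otimes q_n$ of full support. For $F:\Sigma^n\to\mathbb R$, define
$$\Delta F=F(x^1)+F(x^2)-F(x^3)-F(x^4).$$
Expectations and norms of $F$ refer to $q$. Those of $\Delta F$ refer to a uniform $S\subseteq[n]$ and independent $x^1,x^2\sim q$. The points $x^3,x^4$ are then also independent with law $q$.

Let $F^{\le1}=\mathbb EF+\sum_i(\mathbb E[F\mid x_i]-\mathbb EF)$. In the orthogonal Hoeffding decomposition, the map $F\mapsto\mathbb E[\Delta F\mid x^1]$ annihilates constants and multiplies the part of degree $j\ge1$ by $1-2^{1-j}$. This holds because each of $x^3,x^4$ retains each coordinate of $x^1$ independently with probability $1/2$. Hence
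$$\|F-F^{\le1}\|_2\le2\|\Delta F\|_2. \tag{3}$$

**Lemma C.1.** Let $A\subseteq\Sigma^n$ and $\alpha=q(A)$. There are sets $A_i\subseteq\Sigma$ with $\sum_iq_i(A_i)\le4\alpha$ and
$$\Big\|\mathbf 1_A-\sum_i\mathbf 1_{A_i}(x_i)\Big\|_1\le50\sqrt{\alpha\big(\alpha^2+8\|\Delta\mathbf 1_A\|_1\big)}.$$

**Proof.** The functions $\ell_i=\Pr[A\mid x_i]-\alpha$ are independent, have mean zero, and take values in $[-1,1]$. Put $\ell=\sum_i\ell_i$ and $\zeta=\|\mathbf 1_A-\ell\|_2$. By orthogonality,
$$\zeta^2=\alpha-\mathbb E\ell^2=\alpha^2+\|\mathbf 1_A-\mathbf 1_A^{\le1}\|_2^2.$$
Thus $\alpha\le\zeta\le\sqrt\alpha$ and $\sum_i\mathbb E\ell_i^2\le\alpha$. Since $|\Delta\mathbf 1_A|\le2$, (3) gives
$$\zeta^2\le\alpha^2+8\|\Delta\mathbf 1_A\|_1. \tag{4}$$

By independence, $\mathbb E\ell^4\le\sum_i\mathbb E\ell_i^4+3(\mathbb E\ell^2)^2\le4\alpha$. The Cauchy–Schwarz inequality then gives
$$|\mathbb E\ell^3-\alpha|=\big|\mathbb E(\ell-\mathbf 1_A)(\ell^2+\ell\mathbf 1_A+\mathbf 1_A)\big|\le4\zeta\sqrt\alpha.$$
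Since $\mathbb E\ell^3=\sum_i\mathbb E\ell_i^3$, we obtain $\sum_i\mathbb E[\ell_i^2(1-\ell_i)]\le4\zeta\sqrt\alpha$.

Take $A_i=\{\ell_i>1/2\}$ and $N=\sum_i\mathbf 1_{A_i}(x_i)$. Then $\mathbb EN\le4\sum_i\mathbb E\ell_i^2\le4\alpha$. Every $t\le1$ satisfies $(t-\mathbf 1_{t>1/2})^2\le2t^2(1-t)$, so
$$\|N-\ell\|_2^2=\sum_i\mathrm{Var}(\mathbf 1_{A_i}-\ell_i)+(\mathbb EN)^2\le8\zeta\sqrt\alpha+16\alpha^2.$$
The function $N-\mathbf 1_A$ is integer-valued. Therefore
$$\|N-\mathbf 1_A\|_1\le\|N-\mathbf 1_A\|_2^2\le16\zeta\sqrt\alpha+32\alpha^2+2\zeta^2\le50\zeta\sqrt\alpha.$$
Now apply (4). ∎

**Lemma C.2.** There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $\mathbb EF=0$, $\|F\|_1=1$ and $\|\Delta F\|_1\le c_1$. Then there are mean-zero functions $f_i(x_i)$ and $b_i(x_i)$ such that
$$\sum_i\|f_i\|_2^2\le C_1,\qquad\sum_i\|b_i\|_1\le C_1,\qquad\Big\|F-\sum_i(f_i+b_i)\Big\|_1\le\frac18.$$

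**Proof.** Write $\delta=\|\Delta F\|_1$, and let $\kappa\in(0,1)$ be a constant chosen below. Since $\int_0^\infty\Pr[|F|>t]\,dt=1$, some $t_0\in[1,e^{1/\kappa}]$ satisfies $t_0\Pr[|F|>t_0]\le\kappa$. Put $\tau=2t_0$ and $E=\{|F|>\tau/2\}$. Then
$$q(E)\le2\kappa/\tau\le\kappa.$$
Let $\pi$ be clipping to $[-\tau,\tau]$. Split $F$ into $F_{\rm lo}=\pi(F)$ and $F_{\rm hi}=F-F_{\rm lo}$.

*The bounded part.* For real $a,b$, the number $\pi(a+b)-\pi(a)$ is zero or has the sign of $b$, and its magnitude is at most $\min(|b|,2\tau)$. Hence $|\pi(a)+\pi(b)-\pi(a+b)|\le|\pi(b)|$. The left side is symmetric, and it vanishes when $|a|,|b|\le\tau/2$. It follows that
$$|\pi(a)+\pi(b)-\pi(a+b)|\le|\pi(b)|\mathbf 1_{|a|>\tau/2}+|\pi(a)|\mathbf 1_{|b|>\tau/2}.$$
Apply this to the two pairs $(F(x^1),F(x^2))$ and $(F(x^3),F(x^4))$, each of which has independent entries. The two clipped sums differ by at most $\min(|\Delta F|,2\tau)$. Using $\|F_{\rm lo}\|_2^2\le\tau$, we get
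$$\|\Delta F_{\rm lo}\|_2\le\sqrt{2\tau\delta}+4\|F_{\rm lo}\|_2\sqrt{q(E)}\le\sqrt{2\tau\delta}+4\sqrt{2\kappa}.$$
Set $f_i=\mathbb E[F_{\rm lo}\mid x_i]-\mathbb EF_{\rm lo}$. Then $\sum_i\|f_i\|_2^2\le\tau$, and (3) gives
$$\Big\|F_{\rm lo}-\mathbb EF_{\rm lo}-\sum_if_i\Big\|_1\le2\sqrt{2\tau\delta}+8\sqrt{2\kappa}. \tag{5}$$

*The tails.* For real $a,b$, the integral
$$\int_\tau^\infty\big|\mathbf 1_{a>t}+\mathbf 1_{b>t}-\mathbf 1_{a+b>t}\big|\,dt$$
is at most $2\min(|a|,|b|)$, and it vanishes when $|a|,|b|\le\tau/2$. It is therefore at most $2|b|\mathbf 1_{|a|>\tau/2}+2|a|\mathbf 1_{|b|>\tau/2}$. For either of the two pairs above, its expectation is at most $4q(E)\le4\kappa$. Since $\int_{\mathbb R}|\mathbf 1_{y>t}-\mathbf 1_{y'>t}|\,dt=|y-y'|$, we conclude that
$$\int_\tau^\infty\|\Delta\mathbf 1_{F>t}\|_1\,dt\le\delta+8\kappa.$$

Put $\alpha_t=\Pr[F>t]$. Then $\int_\tau^\infty\alpha_t\,dt\le1$ and $\int_\tau^\infty\alpha_t^2\,dt\le\kappa$. Apply Lemma C.1 to each of the finitely many sets $\{F>t\}$, obtaining sets $A_{t,i}$, and define $b_i^+=\int_\tau^\infty\mathbf 1_{A_{t,i}}\,dt$. Then $\sum_i\|b_i^+\|_1\le4$. By the Cauchy–Schwarz inequality in $t$,
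$$\Big\|(F-\tau)_+-\sum_ib_i^+\Big\|_1\le50\sqrt{65\kappa+8\delta}.$$
Construct $b_i^-$ from $-F$ in the same way, and let $b_i$ be $b_i^+-b_i^-$ minus its mean. Centering at most doubles an $L^1$ norm. Hence $\sum_i\|b_i\|_1\le16$ and
$$\Big\|F_{\rm hi}-\mathbb EF_{\rm hi}-\sum_ib_i\Big\|_1\le200\sqrt{65\kappa+8\delta}. \tag{6}$$

Add (5) and (6), using $\mathbb EF_{\rm lo}+\mathbb EF_{\rm hi}=0$. Choose $\kappa$ so that the total is at most $1/16$ when $\delta=0$. Since $\tau\le2e^{1/\kappa}$, we can then choose $c_1$ so that the total is at most $1/8$ whenever $\delta\le c_1$. Take $C_1=\max(16,2e^{1/\kappa})$. ∎

### C.3 Proof of Theorem 4.2

The upper bound is in Proposition 4.1. Write $d=d(p)$ and $D=D(p)$, and assume $d>0$.

**Step 1: a quadratic bound.** For distributions $P,Q$, the affinity $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ satisfies $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$. Apply Fact 2.4 to $\psi=\sqrt p$. The squared moduli of a product unit vector form a product distribution, so $\omega\le1-d^2$. The left side of Fact 2.4 is $\mathrm{BC}(\mu,\nu)$. Therefore
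$$D\ge\frac{1-\omega^2}3\ge\frac{d^2}3. \tag{7}$$

**Step 2: linearization.** Choose a product distribution $q$ of full support such that $\eta=\sum_x|p(x)-q(x)|$ lies in $[2d,3d]$. Put $F=p/q-1$, so that $\mathbb EF=0$ and $\|F\|_1=\eta$. The density of $\mu-\nu$ with respect to $\mu_q$ is
$$\Delta F+F(x^1)F(x^2)-F(x^3)F(x^4).$$
Hence $\|\Delta F\|_1\le2D+2\eta^2$.

Let $\eta_0\le c_1/4$ be a sufficiently small absolute constant. Suppose for a contradiction that
$$\eta\le\eta_0\qquad\text{and}\qquad D\le c_1\eta/4. \tag{8}$$
Then Lemma C.2 applies to $F/\eta$. After rescaling, it gives mean-zero functions $f_i,b_i$ with
$$v:=\sum_i\|f_i\|_2^2\le C_1\eta^2,\qquad w:=\sum_i\|b_i\|_1\le C_1\eta,\qquad\Big\|F-\sum_i(f_i+b_i)\Big\|_1\le\frac\eta8.$$

**Step 3: a closer product.** Put
$$G=\prod_i(1+f_i+b_i)=\sum_{T\subseteq[n]}G_T\prod_{i\in T}b_i,\qquad G_T=\prod_{i\notin T}(1+f_i).$$
By orthogonality,
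$$\|G_T\|_2^2\le e^v,\qquad\|G_T-1\|_2^2\le e^v-1,\qquad\Big\|G_\emptyset-1-\sum_if_i\Big\|_2^2\le e^v-1-v.$$
The function $G_T$ is independent of the coordinates in $T$. Treating the terms with $|T|=0$, $|T|=1$ and $|T|\ge2$ separately, we get
$$\Big\|G-1-\sum_i(f_i+b_i)\Big\|_1\le\sqrt{e^v-1-v}+w\sqrt{e^v-1}+e^{v/2}(e^w-1-w)=O(\eta^2).$$
For small enough $\eta_0$, this implies $\sum_x|p(x)-G(x)q(x)|\le\eta/4$.

Replacing $G$ by $|G|$ does not increase this error, because $p\ge0$. The measure $|G|q$ is a nonnegative product measure whose mass is within $\eta/4$ of $1$. Normalizing it gives a product distribution $q'$ with $\sum_x|p(x)-q'(x)|\le\eta/2<2d$. This contradicts the definition of $d$.

**Step 4: conclusion.** One of the conditions in (8) must fail. If $\eta>\eta_0$, then $d>\eta_0/3$, and (7) gives $D\ge\eta_0d/9$. Otherwise $D>c_1\eta/4\ge c_1d/2$. Take $c_0=\min(1,\eta_0/9,c_1/2)$. ∎

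## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Let $q$ be a closest product distribution, and put $b=\log(2ns/\xi)$. Under $q$, the variables $Z_i=\min(-\log q_i(x_i),b)$ are independent and lie in $[0,b]$. Their sum equals $-\log q(x)$ except with probability at most $nse^{-b}=\xi/2$.

By Hoeffding's inequality, the sum lies in a fixed interval of length $b\sqrt{2n\log(4/\xi)}$ except with probability at most $\xi/2$. Under $p$, it follows that $\log q(x)$ lies in a fixed interval of this length except with probability at most $\xi+d(p)$.

The set $\{p>2q\}$ has $p$-mass at most $2d(p)$, and the set $\{p<q/2\}$ has $p$-mass at most $d(p)$. Outside these sets, $|h(x)-\log q(x)|\le\log2$. Widening the interval by $\log2$ on each side proves the lemma. ∎

### D.2 Proof of Theorem 5.2

Put $\gamma_0=c_0/500$ and $\xi=\gamma_0\varepsilon$. Run the estimator with all subsets of $[n]$, with accuracy $\xi$, and with $W$ from Lemma 5.1. Accept if $\hat D\le100\xi$.

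If $d(p)\le\xi$, then $p$ is $(W,5\xi)$-concentrated and $5\xi\le0.01$. By Theorems 3.5 and 4.2, $\hat D\le4\xi+20\xi+\xi$ with probability at least $0.9$. If $d(p)\ge\varepsilon$, the same theorems give $\hat D\ge499\xi$ with probability at least $0.9$. Since $W=O(\sqrt n\log s\cdot\lambda^{3/2})$ and $\lambda_0=O(\lambda)$, the cost is as stated.

For $n=2$, take $\mathcal S=\{\{1\}\}$, $\xi=(\varepsilon-4\varepsilon_1)/100$ and $W=\lceil\log(s^2/\xi)\rceil$. The interval $[-W,0]$ shows that every $p$ is $(W,\xi)$-concentrated. By Proposition 4.1 and Theorem 3.5, with probability at least $0.9$ we have $\hat D\le4\varepsilon_1+5\xi$ in the close case, and $\hat D\ge\varepsilon-\xi$ in the far case. Any threshold strictly between these two values gives a tester. ∎

### D.3 Proof of Theorem 5.3

Put $V=\sqrt n\log s/\varepsilon^2$, and consider a tester of cost $Q$. We may assume $Q\le V$, since otherwise the bound holds. Let
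$$B=\lceil300V^2\rceil,\qquad r=\lfloor\log s/\log B\rfloor,\qquad H=r\sqrt n.$$
We have $\log B=\Theta(\lambda)$. By taking $C$ large in the assumption $s\ge(n/\varepsilon)^C$, we can make $r$ exceed any given absolute constant.

**Step 1: a product with separated levels.** Choose disjoint classes $\Sigma_0,\dots,\Sigma_{r-1}\subseteq\Sigma$ with $|\Sigma_j|=B^j$. They fit because $\sum_{j<r}B^j\le B^r\le s$. Let $q$ generate each coordinate independently by choosing a uniform class and then a uniform symbol in that class.

For $x$ in the support of $q$, let the *level* $T(x)$ be the sum of the class indices of its coordinates. Then $q(x)=r^{-n}B^{-T(x)}$. Let $\rho$ be the law of $T$ under $q$.

There is an absolute constant $C_0\ge1$ such that a sum of at least $\lfloor n/2\rfloor$ independent class indices takes any given value with probability at most $C_0/H$. To see this, set one index aside. By the Berry–Esseen theorem, the sum of the others lies in any interval of length $r$ with probability $O(1/\sqrt n)$, a bound that is trivial for bounded $n$. The remaining index contributes a factor $1/r$.

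By Chebyshev's inequality, $T$ is within $H$ of its mean with probability at least $11/12$. This range contains at most $3H$ integers. Those with $\rho(t)<1/(12H)$ carry mass at most $1/4$, so at least $2H/(3C_0)$ levels satisfy $\rho(t)\ge1/(12H)$. Choose distinct levels $t_1,\dots,t_k$ among them, where
$$k=\left\lfloor\frac{H}{6C_0}\right\rfloor=\Theta\left(\frac{\sqrt n\log s}{\lambda}\right).$$
Put $\theta=k/(24H)$. Then $\theta$ is bounded below by an absolute constant, $\theta\le1$, and $\rho(t_i)\ge2\theta/k$.

**Step 2: embedding a distribution.** For a distribution $P$ on $[k]$, define $p(x)=q(x)w(x)$, where
$$w(x)=\begin{cases}1+\theta\,(P(i)-1/k)/\rho(t_i)&\text{if }T(x)=t_i,\\1&\text{otherwise.}\end{cases}$$
Then $p$ is a distribution, $1/2\le w\le1+k/2$, and $\mathrm{TV}(p,q)=\theta\,\mathrm{TV}(P,U)$.

Let $\mathcal S$ consist of the single set $\{1,\dots,\lfloor n/2\rfloor\}$. Fix $x^1$ in the support of $q$ and draw $x^2\sim q$. By Step 1, each of $T(x^2),T(x^3),T(x^4)$ lies in $\{t_1,\dots,t_k\}$ with probability at most $1/6$. So $w(x^2)=w(x^3)=w(x^4)=1$ with probability at least $1/2$. Consequently,
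$$2D_{\mathcal S}(p)=\mathbb E_{q\otimes q}\big|w(x^1)w(x^2)-w(x^3)w(x^4)\big|\ge\tfrac12\mathbb E_q|w-1|=\mathrm{TV}(p,q).$$
With Proposition 4.1, this gives
$$\frac\theta8\,\mathrm{TV}(P,U)\le d(p)\le\mathrm{TV}(P,U). \tag{9}$$

**Step 3: simulating the queries.** A sample from $p$ needs at most one sample from $P$. With probability $\theta$, draw $i\sim P$ and choose the level $t_i$. Otherwise, draw the level from the known distribution proportional to $\rho-(\theta/k)\sum_i\delta_{t_i}$. Then output a uniform point of that level.

We answer comparisons without using $P$. A comparison involving a point outside the support of $q$ has a known answer law. Two points of the same level have equal probability, so we toss a fair coin. For points of different levels, we declare the point of lower level the winner. The true oracle disagrees with this last rule with probability at most $(k+2)/B\le3k/B$. Since $k,Q\le V$, the entire simulated interaction is within total variation distance $3kQ/B\le0.01$ of the true one.

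By (9), the tester therefore distinguishes $\mathrm{TV}(P,U)\le\varepsilon_1$ from $\mathrm{TV}(P,U)\ge8\varepsilon/\theta$ with probability at least $2/3-0.01$, using at most $Q$ samples. A constant number of repetitions raises this probability to $4/5$. For $\varepsilon$ below a small constant, Fact 2.5 yields
$$Q=\Omega\left(\frac{\sqrt k}{\varepsilon^2}+\frac{k}{\log k}\cdot\frac{\varepsilon_1^2}{\varepsilon^4}\right).$$
Substitute the value of $k$ and use $\log k=O(\lambda)$. ∎

### D.4 Proof of Corollary 5.4

Theorems 5.2 and 5.3 cover everything except the lower bound for $n=2$ and $s<(2/\varepsilon)^C$. In that case $\log s=O(\lambda)$, so a lower bound of $\Omega(1/\varepsilon^2)$ suffices.

Identify two symbols with $0$ and $1$, and assume $\varepsilon\le1/16$. Compare the uniform distribution on $\{0,1\}^2$ with
$$p(a,b)=\frac{1+8\varepsilon(-1)^{a+b}}4.$$
The latter satisfies $\mathrm{TV}(p,p_1\otimes p_2)=4\varepsilon$, so $d(p)\ge\varepsilon$ by Proposition 4.1. For every query, the answer laws under the two distributions have Kullback–Leibler divergence $O(\varepsilon^2)$. The chain rule and Pinsker's inequality show that $\Omega(1/\varepsilon^2)$ adaptive queries are necessary. ∎
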